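# The round complexity of Jacobian and Gauss–Seidel decompositions for multiple-block separable convex programming with nonnegative coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex minimization problems with $m$ blocks of nonnegative variables, each having its own cost and compact convex feasible set. The blocks are linked by linear constraints with nonnegative coefficients and positive right-hand sides. The full Jacobian decomposition of the augmented Lagrangian method solves all $m$ block subproblems simultaneously, but its standard convergent forms need a damping that grows with $m$. We show that, in the worst case and up to logarithmic factors, no regularization or correction step can preserve the gain from parallel computation.

There are allocation problems with polyhedral costs in dimension $O(m^3/\varepsilon^4)$ with the following property. Every method that accesses the costs through regularized block subproblems needs $\Omega\big(m/(\varepsilon\log(m/\varepsilon))\big)$ parallel rounds to reach objective error $\varepsilon$ and relative error $\varepsilon$ in each constraint. This remains true if the blocks have unlimited computing power and broadcast arbitrary messages of polynomial length.

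Conversely, we give a multiplier method with Gauss–Seidel decomposition that needs $O(1/\varepsilon)$ sweeps, up to factors polylogarithmic in $m$, $1/\varepsilon$, the number of constraints and the range of the costs. One processor thus matches $m$ processors up to such factors. If all coupling constraints are of the type "$\ge$", the same method is fully Jacobian, and the round complexity drops to $1/\varepsilon$ up to such factors.

**2020 Mathematics Subject Classification.** 90C25, 90C60, 65K05, 68Q11.

**Keywords.** convex programming, splitting methods, Jacobian decomposition, Gauss–Seidel decomposition, resource allocation, parallel computation, lower complexity bound.

## 1. Introduction

This paper concerns the multiple-block convex model

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ (Ax)_j\le b_j\ (j\in J_\le),\ \ (Ax)_j\ge b_j\ (j\in J_\ge),\ \ x_i\in X_i\Big\},\tag{1.1}$$

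where $m\ge2$ and $Ax:=\sum_iA_ix_i$. The functions $\theta_i:\Re^{n_i}\to\Re$ are convex, and the sets $X_i\subseteq\Re^{n_i}_+$ are compact and convex. The matrices $A_i\in\Re^{l\times n_i}$ have nonnegative entries, and $b\in\Re^l_{++}$. The sets $J_\le$ and $J_\ge$ partition $\{1,\dots,l\}$ into *capacity* and *demand* constraints; an equation is written as one of each. We assume that (1.1) is feasible and denote its optimal value by $\theta^*$. The basic example is the allocation problem

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mx_i=\mathbf 1,\ \ x_i\in\Re^n_+\Big\},\tag{1.2}$$

for which one may take $X_i=[0,1]^n$.

Suppose for the moment that the constraints are $Ax=b$, and let $\mathcal L_\beta$ be the augmented Lagrangian function. The subproblem of the augmented Lagrangian method (ALM) can be split in two classical ways. The Gauss–Seidel decomposition treats the blocks in turn:

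$$x_i^{k+1}:=\operatorname{argmin}_{x_i}\ \mathcal L_\beta(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k).\tag{1.3}$$

For $m=2$ this gives the alternating direction method of multipliers [14], while for $m\ge3$ it may diverge [6]. The full Jacobian decomposition treats all blocks at once:

$$x_i^{k+1}:=\operatorname{argmin}_{x_i}\ \mathcal L_\beta(x_1^{k},\dots,x_{i-1}^{k},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k)+r_i\,d(x_i,x_i^k).\tag{1.4}$$

This scheme may diverge when $r_i=0$ [16]. It converges if $d$ is quadratic and $r_i$ is large enough [10, 17]. Li and Yuan [19] took for $d$ the logarithmic-quadratic proximal (LQP) term of [4]. They proved an $O(1/t)$ rate when $r_i>(m-1)\beta\lambda_{\max}(A_i^TA_i)/(1-\mu)$, where $\mu\in(0,1)$ weights the logarithmic part, and they applied the method to allocation problems of the form (1.2).

On $m$ processors, an iteration of (1.4) is $m$ times faster than an iteration of (1.3). However, the factor $m-1$ in $r_i$ shortens its steps. This leaves open whether the decomposition gains anything, and whether a better regularization could exploit positivity to make the number of iterations independent of $m$. To make the question independent of the units of the individual constraints, we require each of them to hold with relative error $\varepsilon$.

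This accuracy measure is standard for resource sharing. Multiplicative-weights methods that visit the blocks in turn need about $m/\varepsilon^2$ block minimizations for multicommodity flows [22]; see [18] for cyclic methods with both types of constraints. Building on Sherman's area convexity [23], Chen, Graur and Sidford [8] lowered the count for capacity constraints to $m/\varepsilon$ times a subpolynomial factor. In the setting of flows, they asked whether a polylogarithmic factor suffices and what the optimal number of queries is. For pure packing and covering *linear programs*, Diakonikolas and Kornowski [11] obtained $1/\varepsilon$ parallel iterations up to logarithmic factors. One might hope for the same with general convex blocks.

As for lower bounds, Grigoriadis and Khachiyan [15] determined the number of parallel iterations of price-directive methods, at fixed accuracy and up to logarithmic factors. This is the closest predecessor of our lower bound. In their model a block only minimizes a linear combination of its resource usages, which excludes proximal schemes such as (1.4). The bounds in [2, 25] concern sums of convex functions of a common variable and do not separate (1.3) from (1.4). The models of interactive markets in [1, 3, 12] allow arbitrary messages, but they concern indivisible goods, and their lower bounds on the number of rounds are at most logarithmic.

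Our first aim is to give a Gauss–Seidel method for (1.1) whose $O(1/t)$ rate does not depend on the matrices $A_i$ and depends only polylogarithmically on $m$ (Theorem 4.3). Our second and main aim is to prove that no Jacobian method has this property (Theorems 5.3 and 5.4). Together, these results determine the number of parallel rounds of block subproblems needed for accuracy $\varepsilon$, provided that $l$ and the range of the costs are polynomial in $m/\varepsilon$:

| Coupling constraints | Rounds needed by every method | Rounds used by Algorithm 1 |
|---|---|---|
| capacities, equations, or mixed | $\Omega\Big(\dfrac{m}{\varepsilon\log(m/\varepsilon)}\Big)$ | $O\Big(\dfrac m\varepsilon\log^3\dfrac m\varepsilon\Big)$, with **one** subproblem per round |
| demands only | $\Omega\Big(\dfrac{1}{\varepsilon\log(m/\varepsilon)}\Big)$ | $O\Big(\dfrac 1\varepsilon\log^2\dfrac m\varepsilon\Big)$, fully Jacobian |

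The first lower bound already holds for (1.2). The lower bounds are black-box results for general convex costs in high dimension. They make no claim about costs that are separable within each block.

Section 2 fixes the computational models and collects some inequalities. The method is stated in Section 3 and analyzed in Section 4. Section 5 proves the lower bounds and is independent of Sections 3 and 4. Section 6 combines the results, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Approximate Solutions and Rounds

Throughout, $\Delta$ denotes a known number with $\Delta\ge\theta^*-\sum_i\min_{X_i}\theta_i$.

**Definition 2.1.** A point $x\in X_1\times\dots\times X_m$ is an *$(\varepsilon,\eta)$-solution* of (1.1) if

$$\theta(x)\le\theta^*+\eta,\qquad (Ax)_j\le(1+\varepsilon)b_j\ \ (j\in J_\le),\qquad (Ax)_j\ge(1-\varepsilon)b_j\ \ (j\in J_\ge).$$

**Definition 2.2.** A *decomposition method* knows all data except the functions $\theta_i$. In one *round*, it chooses for some or all $i$ a closed proper convex function $\varphi_i$ such that $\theta_i+\varphi_i$ attains its minimum. It then receives, for each such $i$, a minimizer and the value of $\theta_i$ there. The functions $\varphi_i$ and the final output may depend arbitrarily on random choices and on the answers of earlier rounds. Any guarantee must hold whichever minimizers are returned.

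An iteration of (1.4) is one round, for any convex regularizer $d$. An iteration of (1.3) takes $m$ rounds. Multiplier updates, correction steps, averaging and parameter adaptation are free.

For the lower bounds we also use a model that does not restrict what a block computes.

**Definition 2.3.** In a *$B$-bit protocol*, block $i$ knows $\theta_i$ and all data other than the remaining costs. The blocks share random bits. In each round they simultaneously broadcast $B$ bits each. A message may be any function of the sender's data, the random bits and the messages of earlier rounds. After the last round, block $i$ outputs $x_i$ as a function of all it knows.

### 2.2. The Entropic Proximal Regularization

For $a,c>0$ let $D(a,c):=a\log(a/c)-a+c$. For positive vectors let $D(u,v):=\sum_iD(u_i,v_i)$. We use the inequality

$$e^{-s}-1+s\ge\frac{s^2}{2+|s|}\qquad\forall s\in\Re.\tag{2.1}$$

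For $s\le0$ it follows from the Taylor series, and for $s\ge0$ it is equivalent to $\tanh(s/2)\le s/2$.

**Lemma 2.4.** *For $a,c>0$ and $|s|\le1$, we have*

$$(a-c)^2\le2\max\{a,c\}\,D(a,c),\tag{2.2}$$

$$a\log^2(a/c)\le\big(2+|\log(a/c)|\big)D(a,c),\tag{2.3}$$

$$s(c-a)\le D(a,c)+cs^2.\tag{2.4}$$

*Proof.* Taylor's formula for $a\log a$ gives (2.2). Applying (2.1) at $\log(a/c)$ gives (2.3). Finally, the maximum of $s(c-a)-D(a,c)$ over $a>0$ is $c(e^{-s}-1+s)\le cs^2$. ■

We also need the three-point inequality [7]. Let $F(x,z)=\phi(x,z)+\sum_j\lambda_jD(z_j,c_j)$, with $\phi$ convex and $\lambda_j,c_j>0$. If $(\hat x,\hat z)$ minimizes $F$ over a convex set $Y$ on which $z>0$, then the optimality condition gives

$$F(\hat x,\hat z)+\sum_j\lambda_jD(z_j,\hat z_j)\le F(x,z)\qquad\forall(x,z)\in Y.\tag{2.5}$$

### 2.3. Some Notation

Put

$$L:=1+\log(2m)>2,\qquad I:=\Big[\frac1{2m},1\Big],\qquad a_{ij}(x_i):=\frac12\Big(\frac{(A_ix_i)_j}{b_j}+\frac1m\Big).$$

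We attach to block $i$ a vector $z_i=(z_{ij})_j$ of normalized contributions, through the compact convex set

$$Y_i:=\big\{(x_i,z_i)\in X_i\times I^l\ \big|\ z_{ij}=a_{ij}(x_i)\ (j\in J_\le),\ \ z_{ij}\le a_{ij}(x_i)\ (j\in J_\ge)\big\}.$$

For an array $z\in I^{m\times l}$, we write $u_j:=(z_{1j},\dots,z_{mj})$ for the contributions to constraint $j$. The vectors $u_j^k$ and $u_j^*$ are obtained from $z^k$ and $z^*$ in the same way, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. For $u\in I^m$ let

$$t(u):=\sum_iu_i,\qquad\sigma(u):=\sum_iu_i(1-\log u_i),\qquad\|h\|_u^2:=\sum_iu_ih_i^2 .$$

Then $\frac12\le t(u)\le\sigma(u)\le L\,t(u)$. If $(x_i,z_i)\in Y_i$ for all $i$, then

$$(Ax)_j/b_j=2t(u_j)-1\ \ (j\in J_\le),\qquad(Ax)_j/b_j\ge2t(u_j)-1\ \ (j\in J_\ge).\tag{2.6}$$

Let $\kappa_j:=1$ for $j\in J_\le$ and $\kappa_j:=-1$ for $j\in J_\ge$. Define a convex function $f_j$ on $\Re_{++}$ and a mapping $G_j:I^m\to\Re^m$ by

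$$f_j(t):=t^{\kappa_j}-1,\qquad G_j(u)_i:=\sigma(u)f_j'(t(u))+f_j(t(u))\log u_i.\tag{2.7}$$

Fix a solution $x^*$ of (1.1) and set $z^*_{ij}:=\min\{1,a_{ij}(x_i^*)\}$. Then $(x_i^*,z_i^*)\in Y_i$ for all $i$, and $f_j(t(u_j^*))\le0$ for all $j$. The analysis uses the function

$$V_j(u):=\sum_i(u_i-z^*_{ij}\log u_i)=\sigma(u_j^*)+D(u_j^*,u).$$

Its two expressions show that

$$\max\{t(u),t(u_j^*)\}\le V_j(u)\le mL\qquad\forall u\in I^m.\tag{2.8}$$

Given $U\ge2$, we call $u\in I^m$ *admissible* for constraint $j$ if $t(u)^{\kappa_j}\le U$. This always holds for a demand constraint. An array $z$ is admissible if each $u_j$ is admissible for constraint $j$.

**Lemma 2.5.** *For every $u\in I^m$,*

$$f_j(t(u))V_j(u)+G_j(u)^T(u_j^*-u)\le0.\tag{2.9}$$

*If $u$ and $v$ are admissible for constraint $j$, then*

$$|f_j(t(u))|\le U,\qquad\|G_j(u)\|_\infty\le2UL,\qquad\|G_j(u)-G_j(v)\|_u\le9UL\sqrt{D(u,v)}.\tag{2.10}$$

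*Proof.* Write $t=t(u)$. The terms $z_{ij}^*\log u_i$ cancel in (2.9), and its left-hand side equals

$$\sigma(u)\big[f_j(t)+f_j'(t)(t(u_j^*)-t)\big]\le\sigma(u)f_j(t(u_j^*))\le0.$$

Next, put $p(u):=t(u)^{\kappa_j}\in(0,U]$ and $\rho(u):=\sigma(u)/t(u)\in[1,L]$. Then

$$G_j(u)_i=\kappa_jp(u)\rho(u)+(p(u)-1)\log u_i .$$

Since $|\log u_i|\le L-1$, the first two bounds in (2.10) follow.

For the third bound, let $\bar t:=\max\{t(u),t(v)\}$ and $\delta:=\|u-v\|_1/\bar t$. We have $|p(u)-p(v)|\le U\delta$. For $\kappa_j=1$ this holds because $\bar t\le U$, and for $\kappa_j=-1$ because $t(u),t(v)\ge\frac12$.

We also have $|\rho(u)-\rho(v)|\le2L\delta$. To see this, assume by symmetry that $\bar t=t(u)$. Then use $|\sigma(u)-\sigma(v)|\le L\|u-v\|_1$ in the identity

$$\bar t\,(\rho(u)-\rho(v))=\sigma(u)-\sigma(v)+\rho(v)(t(v)-t(u)).$$

The $i$-th entry of $G_j(u)-G_j(v)$ is

$$(p(u)-p(v))(\kappa_j\rho(u)+\log u_i)+\kappa_jp(v)(\rho(u)-\rho(v))+(p(v)-1)\log(u_i/v_i),$$

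so its absolute value is at most $4UL\delta+U|\log(u_i/v_i)|$. By (2.2) and the Cauchy–Schwarz inequality, $\|u-v\|_1^2\le4\bar tD(u,v)$. Together with (2.3), this gives

$$\|G_j(u)-G_j(v)\|_u\le4UL\delta\sqrt{\bar t}+U\sqrt{(L+1)D(u,v)}\le9UL\sqrt{D(u,v)}.\qquad■$$

## 3. A Multiplier Method with Gauss–Seidel Decomposition and Entropic Regularization

We state the method directly in an inexact form.

**Algorithm 1.**

**Step 0.** *Given an integer $T\ge1$ and a tolerance $\eta>0$, set*

$$\beta:=\frac{\eta}{2lmL},\qquad\Gamma:=2lmLT\Big(1+\frac\Delta\eta\Big),\qquad\xi:=\frac1{400m^4\Gamma},$$

$$U:=\begin{cases}2\log(14mL\Gamma)&\text{if }J_\le\ne\emptyset,\\2&\text{if }J_\le=\emptyset,\end{cases}\qquad\tau:=\frac1{30UL}.$$

*Set $z_{ij}^0:=1/m$, $\lambda_j^0:=1$, $g_{ij}^{-1}:=g_{ij}^0:=G_j(u_j^0)_i$ and $k:=0$.*

**Step 1.** *For $i=1,\dots,m$, compute the tolls*

$$\nu_{ij}:=\exp\Big(\frac12\sum_{i'<i}z_{i'j}^{k+1}\Big)\ \ (j\in J_\le),\qquad\nu_{ij}:=0\ \ (j\in J_\ge),\tag{3.1}$$

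*and find $(x_i^{k+1},z_i^{k+1})\in Y_i$ that minimizes over $Y_i$, up to an additive error $\beta\xi$, the function*

$$\theta_i(x_i)+\beta\sum_{j=1}^l\Big[\big(\tau(2g_{ij}^k-g_{ij}^{k-1})+\nu_{ij}\big)z_{ij}+\lambda_j^kD(z_{ij},z_{ij}^k)\Big].\tag{3.2}$$

**Step 2.** *For all $i$ and $j$, set*

$$s_j^{k+1}:=\tau f_j(t(u_j^{k+1})),\qquad\lambda_j^{k+1}:=\lambda_j^k\exp(s_j^{k+1}),\qquad g_{ij}^{k+1}:=\lambda_j^{k+1}G_j(u_j^{k+1})_i.\tag{3.3}$$

**Step 3.** *If $k+1=T$, return $\bar x:=\frac1T\sum_{r=1}^Tx^r$. Otherwise increase $k$ by one and go to Step 1.*

**Remark 3.1.** After $z_i$ is minimized out, (3.2) is a subproblem in the sense of Definition 2.2. If $A_i$ is the identity, it asks to minimize $\theta_i$ plus a coordinatewise separable convex function over $X_i$, as does the LQP scheme for (1.2).

**Remark 3.2.** Within an iteration, the blocks interact only through the tolls (3.1). If $J_\le=\emptyset$, the tolls vanish, so the method is fully Jacobian and an iteration is one round. Otherwise an iteration is a Gauss–Seidel sweep of $m$ rounds. The tolls keep the load on each capacity constraint below $U$, whereas simultaneous responses could raise it to order $m$.

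**Remark 3.3.** The ingredients have the following origins.

- The update of $\lambda$ is that of the exponential multiplier method; see [24].
- The extrapolation $2g^k-g^{k-1}$ is the forward reflection of [20].
- Weighting the entropy by the multipliers is Sherman's idea [23]. A coupled entropic geometry is also used in [11].
- Limiting the loads in such a method by sequential block solves was proposed in [8], where it is done by iterative refinement for an auxiliary regression problem.

We replace that inner loop by a single pass with exponential tolls, a device from online routing [5]. The choice (2.7) lets one analysis cover both types of constraints.

## 4. Convergence Rate

The analysis rests on the quantity

$$E^k:=\sum_j\lambda_j^kV_j(u_j^k)+\tau\langle g^k-g^{k-1},z^*-z^k\rangle+Q^k,$$

where $Q^0:=0$ and, for $k\ge1$,

$$Q^k:=\sum_j\Big[\frac12\lambda_j^{k-1}D(u_j^k,u_j^{k-1})+\frac14\lambda_j^k(s_j^k)^2\,t(u_j^k)\Big].$$

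Two lemmas precede the theorem. The first describes the effect of one sweep.

**Lemma 4.1.** *If $\sum_j\lambda_j^k\le3\Gamma$, then*

$$\begin{aligned}&\frac{\theta(x^{k+1})-\theta^*}\beta+\sum_j\lambda_j^k\big[D(u_j^{k+1},u_j^k)+V_j(u_j^{k+1})-V_j(u_j^k)\big]+\frac12\sum_{j\in J_\le}e^{t(u_j^{k+1})/2}\\&\qquad\le\tau\langle2g^k-g^{k-1},z^*-z^{k+1}\rangle+2l.\end{aligned}\tag{4.1}$$

*Proof.* Let $F_i$ be the function (3.2) divided by $\beta$, and let $(\hat x_i,\hat z_i)$ be an exact minimizer. By (2.5) and (2.2),

$$\sum_j\lambda_j^k(z_{ij}^{k+1}-\hat z_{ij})^2\le2\xi .$$

The function $D(z_{ij}^*,\cdot)$ is $2m$-Lipschitz on $I$. Hence, by the Cauchy–Schwarz inequality,

$$\sum_j\lambda_j^k\big[D(z_{ij}^*,z_{ij}^{k+1})-D(z_{ij}^*,\hat z_{ij})\big]\le2m\sqrt{6\Gamma\xi}.$$

Since $\xi+2m\sqrt{6\Gamma\xi}\le1/(2m)$, applying (2.5) at $(x_i^*,z_i^*)$ yields

$$F_i(x_i^{k+1},z_i^{k+1})+\sum_j\lambda_j^kD(z_{ij}^*,z_{ij}^{k+1})\le F_i(x_i^*,z_i^*)+\frac1{2m}.\tag{4.2}$$

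Now fix $j\in J_\le$ and put $\nu_{m+1,j}:=e^{t(u_j^{k+1})/2}$. On $[0,1]$ we have $e^{z/2}-1\le\frac23z$. Therefore $\nu_{i+1,j}-\nu_{ij}\le\frac23\nu_{ij}z_{ij}^{k+1}$, and

$$\sum_i\nu_{ij}z_{ij}^{k+1}\ge\frac32(\nu_{m+1,j}-1).$$

The tolls increase with $i$ and $t(u_j^*)\le1$, so $\sum_i\nu_{ij}z_{ij}^*\le\nu_{m+1,j}$. Thus

$$\sum_i\nu_{ij}(z_{ij}^*-z_{ij}^{k+1})\le\frac32-\frac12e^{t(u_j^{k+1})/2}.\tag{4.3}$$

Sum (4.2) over $i$ and insert (4.3). Since $V_j-D(u_j^*,\cdot)$ is constant and $\frac32l+\frac12\le2l$, we obtain (4.1). ■

The second lemma controls the extrapolation term.

**Lemma 4.2.** *If $z^0,\dots,z^k$ are admissible, then*

$$\tau|g_{ij}^k-g_{ij}^{k-1}|\le\frac16\lambda_j^k,\qquad\sum_j\lambda_j^k\le3E^k,\tag{4.4}$$

*and, for every $z\in I^{m\times l}$,*

$$\tau\langle g^k-g^{k-1},z^k-z\rangle\le Q^k+\frac12\sum_j\lambda_j^kD(u_j,u_j^k).\tag{4.5}$$

*Proof.* For $k=0$, the first bound in (4.4) and the bound (4.5) hold because $g^0=g^{-1}$. Let $k\ge1$. Fix $j$, and write $v=u_j^k$, $v^-=u_j^{k-1}$ and $s=s_j^k$. By (2.10), $|s|\le\tau U\le1/60$. The $j$-th column of $g^k-g^{k-1}$ is $\lambda_j^kh$, where

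$$h:=G_j(v)-e^{-s}G_j(v^-)=G_j(v)-G_j(v^-)+(1-e^{-s})G_j(v^-).$$

By (2.10), $\tau\|h\|_\infty\le(1+e^{1/60})/15\le1/6$. This is the first bound in (4.4). Since $|1-e^{-s}|\le2|s|$, (2.10) also gives

$$\|h\|_v^2\le U^2L^2\Big(9\sqrt{D(v,v^-)}+4|s|\sqrt{t(v)}\Big)^2\le97U^2L^2\big(D(v,v^-)+s^2t(v)\big).$$

Apply (2.4) to each coordinate, with $2\tau h_i$ in the role of $s$. As $194/900<1/4$, we get

$$\tau h^T(v-u_j)\le\frac12D(u_j,v)+2\tau^2\|h\|_v^2\le\frac12D(u_j,v)+\frac14\big(D(v,v^-)+s^2t(v)\big).$$

Multiplying by $\lambda_j^k$, using $\lambda_j^k\le2\lambda_j^{k-1}$ and summing over $j$ proves (4.5).

Finally, for every $k\ge0$, the first bound in (4.4) and (2.8) give

$$E^k\ge\sum_j\lambda_j^k\Big[V_j(u_j^k)-\frac{t(u_j^*)+t(u_j^k)}6\Big]\ge\frac23\sum_j\lambda_j^kV_j(u_j^k)\ge\frac13\sum_j\lambda_j^k.\qquad■$$

**Theorem 4.3.** *The output $\bar x$ of Algorithm 1 is an $(\varepsilon_T,\eta)$-solution of (1.1), where*

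$$\varepsilon_T:=\frac{60\,UL\log(3\Gamma)}T.$$

*Consequently, let $0<\varepsilon\le1$ and $\Lambda:=\log\big(2lm(1+\Delta/\eta)/\varepsilon\big)$. An $(\varepsilon,\eta)$-solution is obtained in $O(\varepsilon^{-1}\Lambda^2\log m)$ Gauss–Seidel sweeps. If $J_\le=\emptyset$, it is obtained in $O(\varepsilon^{-1}\Lambda\log m)$ fully Jacobian iterations.*

*Proof.* We show by induction on $k=0,\dots,T$ that $z^0,\dots,z^k$ are admissible and that

$$E^k+\frac1\beta\sum_{r=1}^k(\theta(x^r)-\theta^*)\le lmL+2lk.\tag{4.6}$$

For $k=0$ this follows from $t(u_j^0)=1$ and (2.8). Whenever the claim holds at $k$, the bound $\theta(x^r)\ge\theta^*-\Delta$ and (4.4) imply

$$\sum_j\lambda_j^k\le3E^k\le3\big(lmL+T(2l+\Delta/\beta)\big)\le3\Gamma.\tag{4.7}$$

Suppose that the claim holds at some $k<T$. Then Lemma 4.1 applies. By (2.10) and (4.4), we have $\tau|2g_{ij}^k-g_{ij}^{k-1}|\le\lambda_j^k$. For $j\in J_\le$, the inequalities (4.1), (2.8) and (4.7) therefore give

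$$\frac12e^{t(u_j^{k+1})/2}\le2l+\frac\Delta\beta+(m+mL)\sum_{j'}\lambda_{j'}^k\le\Gamma+6mL\Gamma\le7mL\Gamma.$$

Thus $t(u_j^{k+1})\le U$, and $z^{k+1}$ is admissible.

In particular $|s_j^{k+1}|\le1$ for every $j$. By (2.1),

$$\lambda_j^{k+1}-\lambda_j^k=\lambda_j^{k+1}\big(1-e^{-s_j^{k+1}}\big)\le\lambda_j^{k+1}\Big(s_j^{k+1}-\frac14(s_j^{k+1})^2\Big).$$

Multiply by $V_j(u_j^{k+1})$, use (2.8) and (2.9), and sum over $j$. This gives

$$\sum_j(\lambda_j^{k+1}-\lambda_j^k)V_j(u_j^{k+1})+\frac14\sum_j\lambda_j^{k+1}(s_j^{k+1})^2t(u_j^{k+1})\le-\tau\langle g^{k+1},z^*-z^{k+1}\rangle.$$

Add this to (4.1) and drop the exponential terms. The inner products combine into

$$-\tau\langle g^{k+1}-g^k,z^*-z^{k+1}\rangle+\tau\langle g^k-g^{k-1},z^*-z^k\rangle+\tau\langle g^k-g^{k-1},z^k-z^{k+1}\rangle.$$

Bounding the last of them by (4.5), we arrive at

$$E^{k+1}+\frac{\theta(x^{k+1})-\theta^*}\beta\le E^k+2l.$$

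This completes the induction.

Since $E^T\ge0$, (4.6) and the convexity of $\theta$ give $\theta(\bar x)-\theta^*\le\beta(lmL/T+2l)\le\eta$.

Let $\bar z$ be the average of $z^1,\dots,z^T$, so that $(\bar x_i,\bar z_i)\in Y_i$. By the convexity of $f_j$, (3.3) and (4.7),

$$f_j(t(\bar u_j))\le\frac1T\sum_{k=1}^Tf_j(t(u_j^k))=\frac{\log\lambda_j^T}{\tau T}\le\frac{\varepsilon_T}2.$$

For $j\in J_\le$ this reads $t(\bar u_j)\le1+\varepsilon_T/2$. For $j\in J_\ge$ it implies $t(\bar u_j)\ge1-\varepsilon_T/2$. The first assertion now follows from (2.6).

For the other assertions, take $T=\lceil CL\Lambda^2/\varepsilon\rceil$, or $T=\lceil CL\Lambda/\varepsilon\rceil$ if $J_\le=\emptyset$. Then $\log(14mL\Gamma)=O(\Lambda+\log C)$, so $\varepsilon_T\le\varepsilon$ when $C$ is a large absolute constant. ■

**Remark 4.4.** Consider a feasible directed multicommodity flow problem with $m$ commodities. Let $X_i$ be the set of flows of commodity $i$ that respect the edge capacities, and let $\theta_i=0$. Then (3.2) is a single-commodity flow problem with separable convex costs, to be solved to inverse-polynomial accuracy. So $m/\varepsilon$ times a polylogarithmic number of such problems suffice to route all demands with congestion $1+\varepsilon$. This is the count asked for in [8, Section 1.1].

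## 5. Lower Bounds on the Number of Rounds

We now show that the sequential order in Step 1 cannot be avoided. The idea is that each block chooses a mixture of root-to-leaf paths in a large binary tree, and one hidden path is consistent with the constraints. Blocks that leave the hidden path at the same level collide on common resources. Each level can therefore absorb only $O(\varepsilon)$ units of deviation *in total*, while the blocks carry about $m$ units. Some block must then follow the hidden path for about $m/\varepsilon$ levels. No block alone has any information about this path, and a round reveals only logarithmically many levels of it.

### 5.1. A Hidden Path Problem

The *nodes* of the tree are the binary strings $v$ of length $1\le|v|\le H$, and the *leaves* are those of length $H$. The root is the empty string. For $i=1,\dots,m$, let $\mu_i$ be a probability distribution with full support on a finite set. Put $\mu:=\mu_1\otimes\dots\otimes\mu_m$. Let $\mu^{\rm on}$ and $\mu^{\rm off}$ be any two joint distributions whose marginals are also $\mu_1,\dots,\mu_m$.

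Choose a leaf $\pi$ uniformly at random. For $1\le s\le H$, let $c_s$ consist of the first $s$ bits of $\pi$ with the last of them flipped. Given $\pi$, draw the label vectors $(S_{1,v},\dots,S_{m,v})$ independently over the nodes $v$, with distribution

- $\mu^{\rm on}$ if $v$ is a prefix of $\pi$;
- $\mu^{\rm off}$ if $v\in\{c_1,\dots,c_H\}$;
- $\mu$ otherwise.

Block $i$ receives $S_i:=(S_{i,v})_v$. The blocks communicate for $R$ rounds as in Definition 2.3, without random bits. Then each block names a leaf.

This problem belongs to the pointer-chasing tradition [21]. Correlations hidden in a large tree also appear in [13], and bounding the information about a random subinstance is the standard step in round elimination [1, 3]. The difficulty here is to make the errors add up over polynomially many rounds, instead of being multiplied by $m$ in each round. Inequality (5.4) below achieves this.

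**Lemma 5.1.** *Let $h:=\lceil\log_2(512\,m^4(R+1)^4B)\rceil$. If $(R+1)h\le H$, then the probability that some block names $\pi$ is at most $1/4$.*

*Proof.* Put $\delta:=1/(8m(R+1))$. Then $2^{-h}\le\delta$ and $2^{-h}mRB\le\delta^3$.

*Notation.* For $0\le r\le R$, let $\mathbb P_r$ be the distribution obtained by using the above rule at depths at most $rh$, and using $\mu$ at all deeper nodes. Let $\mathbb P_{R+1}$ be the original distribution. For $r\le R$, define:

- $\pi^r$, the prefix of $\pi$ of length $rh$;
- $\mathcal D_r$, the labels of all blocks at depths at most $rh$;
- $\Pi_r$, the transcript of the first $r$ rounds;
- $W_r:=(\pi^r,\mathcal D_r,\Pi_r)$.

Let $Z_{i,v}$ denote the labels of block $i$ at the strict descendants of $v$. By the *prior* of block $i$ we mean the distribution under which all its labels are independent with law $\mu_i$. We write $\Pr_i$ for it.

For each transcript $\omega$ we have the rectangle property

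$$\{\Pi_r=\omega\}=\bigcap_i\{S_i\in\mathcal R_i(\omega)\}.$$

Here $\mathcal R_i(\omega)$ is the set of inputs on which block $i$ sends its messages in $\omega$ when shown the earlier rounds of $\omega$. For $|v|=rh$, define

$$a^r_{i,v}(\zeta):=\frac{\Pr_i\big(\mathcal R_i(\Pi_r)\mid\text{own labels at depths}\le rh,\ Z_{i,v}=\zeta\big)}{\Pr_i\big(\mathcal R_i(\Pi_r)\mid\text{own labels at depths}\le rh\big)},$$

where $\mathcal R_i(\Pi_r)$ is treated as a fixed set. The denominator is positive because the prior has full support. The function $a^r_{i,v}$ is a probability density with respect to the prior of $Z_{i,v}$. Let $d^r_{i,v}$ be the prior expectation of $(1-a^r_{i,v})_+$. This is the total variation distance between the two distributions.

Define the events

$$\mathcal B_i^r:=\{d^r_{i,\pi^r}>\delta\}\quad(0\le r\le R),\qquad\mathcal B_i^{R+1}:=\{\text{block }i\text{ names }\pi\}.$$

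Let $\mathcal G_r$ be the event that none of $\mathcal B_1^r,\dots,\mathcal B_m^r$ occurs. Then $\mathcal G_0$ is certain, and for $r\le R$ the event $\mathcal G_r$ is determined by $W_r$. Moreover, for $0\le r\le R$,

$$\mathcal B_i^{r+1}\text{ is determined by }(S_i,\Pi_r,\pi).\tag{5.1}$$

This is clear for $r=R$. For $r<R$ it holds because the messages of a round are simultaneous: the set $\mathcal R_i(\Pi_{r+1})$ depends only on $\Pi_r$ and on block $i$'s own next message.

*Step 1.* We claim that

$$\mathbb P_r(\mathcal B_i^{r+1})\le\delta\qquad(0\le r\le R).\tag{5.2}$$

Under $\mathbb P_r$, the bits of $\pi$ after position $rh$ are uniform, and they are independent of $\pi^r$ and all the labels. For $r=R$, the probability in (5.2) is therefore at most $2^{-h}\le\delta$.

Let $r<R$, and put $\mathcal C:=(\pi^r,\mathcal D_{r+1})$. Under $\mathbb P_r$ and given $\mathcal C$, all labels deeper than $(r+1)h$ are independent and follow their priors. Let $|v|=(r+1)h$. By the rectangle property, the law of $Z_{i,v}$ given $(\mathcal C,\Pi_{r+1})$ has density $a^{r+1}_{i,v}$.

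Pinsker's inequality and the superadditivity of mutual information over independent variables [9] now give

$$\sum_{|v|=(r+1)h}\mathbb E_r\big[(d^{r+1}_{i,v})^2\big]\le\sum_{|v|=(r+1)h}\mathrm I(Z_{i,v};\Pi_{r+1}\mid\mathcal C)\le\mathrm I\big((Z_{i,v})_v;\Pi_{r+1}\mid\mathcal C\big)\le mRB.$$

The last step holds because the transcript has at most $mRB$ bits. Given $\pi^r$ and all the labels, $\pi^{r+1}$ is uniform over $2^h$ nodes. Hence

$$\mathbb E_r\big[(d^{r+1}_{i,\pi^{r+1}})^2\big]\le2^{-h}mRB\le\delta^3,$$

and Markov's inequality proves (5.2).

*Step 2.* We claim that

$$\mathbb P_{r+1}(\mathcal G_{r+1})\ge\mathbb P_r(\mathcal G_r)-2m\delta\qquad(0\le r\le R).\tag{5.3}$$

Write $Z_i:=Z_{i,\pi^r}$, $Z:=(Z_1,\dots,Z_m)$ and $a_i:=a^r_{i,\pi^r}(Z_i)$. Let $\pi'$ consist of the last $H-rh$ bits of $\pi$. We identify the subtrees of equal height with each other. The distributions $\mathbb P_r$ and $\mathbb P_{r+1}$ compare as follows.

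- The pair $(\pi^r,\mathcal D_r)$ has the same law under both.
- Given this pair, the labels deeper than $rh$ and outside the subtree of $\pi^r$ are independent of each other and of $(Z,\pi')$. They follow their priors under both.
- Given this pair, $(Z,\pi')$ has a fixed law $\gamma_0$ under $\mathbb P_r$ and a fixed law $\gamma_1$ under $\mathbb P_{r+1}$. Under $\gamma_0$, the variables $Z_1,\dots,Z_m,\pi'$ are independent.
- For each single $i$, the pair $(Z_i,\pi')$ has the same law under $\gamma_0$ and $\gamma_1$, because $\mu$, $\mu^{\rm on}$ and $\mu^{\rm off}$ have the same marginals.

By the first two facts and the rectangle property, under both distributions the probability of a transcript $\Pi_r$ given $(\pi^r,\mathcal D_r,Z,\pi')$ equals its $\mathbb P_r$-probability given $(\pi^r,\mathcal D_r)$, multiplied by $\prod_ia_i$.

For $e\in\{0,1\}$, let $\bar{\mathbb E}_e$ denote expectation when $W_r$ has its $\mathbb P_r$-law and $(Z,\pi')$ is drawn independently from $\gamma_e$. We have just shown that the law of $(W_r,Z,\pi')$ under $\mathbb P_{r+e}$ has density $\prod_ia_i$ with respect to this measure.

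Given $(W_r,Z,\pi')$, the inputs $S_1,\dots,S_m$ are independent, again by the rectangle property. The conditional law of $S_i$ depends only on $(W_r,Z_i)$, and it is the same under $\mathbb P_r$ and $\mathbb P_{r+1}$. By (5.1), the events $\mathcal B_i^{r+1}$ are thus conditionally independent, with probabilities $p_i=p_i(W_r,Z_i,\pi')$ common to both distributions. Therefore

$$\begin{aligned}\mathbb P_{r+1}(\mathcal G_{r+1})&=\bar{\mathbb E}_1\Big[\prod_ia_i(1-p_i)\Big]\ge\bar{\mathbb E}_1\Big[1_{\mathcal G_r}\prod_i\min\{a_i,1\}(1-p_i)\Big]\\&\ge\mathbb P_r(\mathcal G_r)-\sum_i\bar{\mathbb E}_1\big[1_{\mathcal G_r}(1-a_i)_+\big]-\sum_i\bar{\mathbb E}_1[a_ip_i].\end{aligned}\tag{5.4}$$

The last step uses $\prod_iy_i\ge1-\sum_i(1-y_i)$ for $y_i\in[0,1]$.

Each expectation in the last line involves only $(W_r,Z_i,\pi')$ for a single $i$. So $\bar{\mathbb E}_1$ may be replaced there by $\bar{\mathbb E}_0$. By the definition of $\mathcal G_r$,

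$$\bar{\mathbb E}_0\big[1_{\mathcal G_r}(1-a_i)_+\big]=\mathbb E_r\big[1_{\mathcal G_r}d^r_{i,\pi^r}\big]\le\delta.$$

Under $\gamma_0$ the $Z_i$ are independent, and each $a_{i'}$ has mean one given $W_r$. Hence, by (5.2),

$$\bar{\mathbb E}_0[a_ip_i]=\bar{\mathbb E}_0\Big[p_i\prod_{i'}a_{i'}\Big]=\mathbb P_r(\mathcal B_i^{r+1})\le\delta.$$

This proves (5.3). Summing (5.3) over $r$ gives $\mathbb P_{R+1}(\mathcal G_{R+1})\ge1-2m(R+1)\delta=3/4$. ■

### 5.2. Hard Allocation Problems

Put $q:=m-1$ and $\varepsilon_0:=\min\{\varepsilon,1\}$. We treat two cases.

- **Case (a).** The constraints are $\sum_ix_i=\mathbf 1$ or $\sum_ix_i\le\mathbf 1$. We assume $0<\varepsilon\le q/9$ and set $H:=\lfloor q/(9\varepsilon)\rfloor$.
- **Case (b).** The constraints are $\sum_ix_i\ge\mathbf 1$. We assume $0<\varepsilon\le1/9$ and set $H:=\lfloor1/(9\varepsilon)\rfloor$.

In both cases let

$$p:=\frac{\varepsilon_0}{4q},\qquad N:=\Big\lceil\frac{8(H+m+4)}{qp^2}\Big\rceil,\qquad n:=HN,\qquad X_i:=[0,1]^n.$$

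Then $\max\{m,H\}\le n\le60m^3/\varepsilon_0^4$.

The labels are subsets of $\{1,\dots,N\}$. Under $\mu_i$, each element is included independently, with probability $p$ if $i<m$ and with probability $qp$ if $i=m$. The two joint distributions are as follows.

- Under $\mu^{\rm on}$, each element is independently given to block $i$ with probability $p$, for $i=1,\dots,q$, and to no block with probability $1-qp$. The label of block $m$ is the union of the resulting $q$ disjoint sets.
- Under $\mu^{\rm off}$, the blocks $1,\dots,q$ all receive the same set, drawn from $\mu_1$. Block $m$ receives an independent set drawn from $\mu_m$.

Both distributions have the marginals $\mu_1,\dots,\mu_m$.

Divide the $n$ resources into $H$ groups of size $N$, one for each level of the tree. For a leaf $w$, let $w|s$ be its prefix of length $s$. Define $y_{i,w}\in\{0,1\}^n$ by prescribing its $s$-th group:

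$$(y_{i,w})^{(s)}:=1_{S_{i,w|s}}\quad(i<m),\qquad(y_{m,w})^{(s)}:=\mathbf 1-1_{S_{m,w|s}}.$$

The costs are

$$\theta_i(x_i):=\min_{y\in P_i}\|x_i-y\|_\infty,\qquad P_i:=\operatorname{conv}\{y_{i,w}\mid w\in\{0,1\}^H\}.\tag{5.5}$$

Each $\theta_i$ is nonnegative, polyhedral, convex and 1-Lipschitz, and it depends only on $S_i$. The definition of $\mu^{\rm on}$ gives $\sum_iy_{i,\pi}=\mathbf 1$. Thus every instance is feasible, $\theta^*=0$, and we may take $\Delta=0$. We denote this finite family of instances by $\mathcal F_a$ or $\mathcal F_b$, according to the case.

Given $x_i$, block $i$ can select by a fixed rule a nearest point $y_i=\sum_w\alpha_{i,w}y_{i,w}$ in (5.5), together with its convex weights. We say that block $i$ *decodes* a leaf of largest weight.

**Lemma 5.2.** *With probability at least $19/20$, the instance has the following property: for every $(\varepsilon,\varepsilon)$-solution $x$, some block decodes $\pi$.*

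*Proof.* Let $C_s:=S_{1,c_s}=\dots=S_{q,c_s}$ and $F_s:=S_{m,c_s}$. Consider the inequalities

$$|C_s|\ge\frac{pN}2,\qquad|F_s|\ge\frac{qpN}2,\qquad|C_s\cap S_{m,v}|\le2qp^2N,\qquad|F_s\cap S_{i,v}|\le2qp^2N,\tag{5.6}$$

for all $s$, all nodes $v$ with $|v|=s$, and all $i<m$.

Given $\pi$, the two sets in each intersection are independent. The four cardinalities are therefore binomial, with means $pN$, $qpN$, $qp^2N$ and $qp^2N$. By Chernoff's bounds, each inequality fails with probability at most $e^{-qp^2N/8}\le e^{-H-m-4}$. There are at most $m2^{H+2}$ inequalities. So all of them hold with probability at least $19/20$, and we assume from now on that they do.

Let $x$ be an $(\varepsilon,\varepsilon)$-solution. Then $\|\sum_ix_i-\sum_iy_i\|_\infty\le\theta(x)\le\varepsilon$. Write $\alpha_i(c_s)$ for the total weight that block $i$ puts on the leaves with prefix $c_s$. Every leaf other than $\pi$ has exactly one such prefix, so

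$$1-\alpha_{i,\pi}=\sum_{s=1}^H\alpha_i(c_s).\tag{5.7}$$

In case (a), average the inequality $\sum_iy_i\le(1+2\varepsilon)\mathbf 1$ over the resources $C_s$ of group $s$. A block $i<m$ contributes at least $\alpha_i(c_s)$. By (5.6), block $m$ contributes at least $1-4qp\ge1-\varepsilon$, whatever its weights are. Hence

$$\sum_{i<m}\alpha_i(c_s)\le3\varepsilon.\tag{5.8}$$

By (5.7), $\sum_{i<m}(1-\alpha_{i,\pi})\le3\varepsilon H\le q/3$. So $\alpha_{i,\pi}\ge2/3$ for some $i<m$.

In case (b), average $\sum_iy_i\ge(1-2\varepsilon)\mathbf 1$ over the resources $F_s$ of group $s$. Block $m$ contributes at most $1-\alpha_m(c_s)$. By (5.6), the other blocks together contribute at most $4qp=\varepsilon$. Hence $\alpha_m(c_s)\le3\varepsilon$, and (5.7) gives $\alpha_{m,\pi}\ge1-3\varepsilon H\ge2/3$. ■

### 5.3. The Lower Bounds

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. Suppose that an $R$-round $B$-bit protocol returns an $(\varepsilon,\varepsilon)$-solution with probability at least $1/3$ on every instance of $\mathcal F_a$. Then*

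$$R+1\ge\frac{c\,m}{\varepsilon\log(nB)}.$$

*For $\mathcal F_b$ in place of $\mathcal F_a$, we have $R+1\ge c/(\varepsilon\log(nB))$.*

*Proof.* Fix the random bits so that the protocol succeeds with probability at least $1/3$ on the random instance. Let each block name the leaf it decodes. By Lemma 5.2, some block names $\pi$ with probability at least $1/3-1/20>1/4$. Lemma 5.1 then forces $(R+1)h>H$.

If $R+1\le H$, then $m\le n$ and $R+1\le n$, so $h\le10+\log_2(n^8B)$. In either case,

$$R+1>\frac{H}{10+\log_2(n^8B)}.$$

Finally, $H\ge m/(36\varepsilon)$ in case (a), and $H\ge1/(18\varepsilon)$ in case (b). ■

A decomposition method receives exact real vectors, so it is not literally a protocol with finitely many bits. On our instances, however, it can be simulated by one.

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Suppose that an $R$-round decomposition method returns an $(\varepsilon,\varepsilon)$-solution with probability at least $1/3$ on every instance of $\mathcal F_a$. Then*

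$$R+1\ge\frac{c\,m}{\varepsilon\log(m/\varepsilon_0)}.$$

*For $\mathcal F_b$ in place of $\mathcal F_a$, we have $R+1\ge c/(\varepsilon\log(m/\varepsilon))$.*

*Proof.* Every block runs a copy of the method, using the shared random bits. Suppose that the method asks for a minimizer of $\theta_i+\varphi_i$. Block $i$ finds one, say $\hat x$, and a point $y\in P_i$ nearest to $\hat x$. By Carathéodory's theorem, $y$ lies in the convex hull $\tilde P$ of $n+1$ of the vectors $y_{i,w}\in\{0,1\}^n$. Block $i$ broadcasts these vectors, using $n(n+1)$ bits.

Let $\tilde\theta$ be the $\ell_\infty$-distance to $\tilde P$. Then $\tilde\theta\ge\theta_i$, with equality at $\hat x$. So $\tilde\theta+\varphi_i$ attains its minimum. Each of its minimizers also minimizes $\theta_i+\varphi_i$, and $\tilde\theta=\theta_i$ there. All blocks select the same such minimizer by a fixed rule and pass it to the method as its answer.

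This is an $R$-round protocol with $B=n(n+1)$. The assertion follows from Theorem 5.3 and $n\le60m^3/\varepsilon_0^4$. ■

**Remark 5.5.** The proofs never use $x_i\in[0,1]^n$. They therefore apply to (1.2) with the orthant constraints, as posed in [19]. The bounds also keep their order if each block may solve polynomially many subproblems per round, since $B$ enters only through its logarithm.

**Remark 5.6.** Case (a) allows $\varepsilon>1$. A method that uses only polylogarithmically many rounds can therefore guarantee an $(\varepsilon,\varepsilon)$-solution only if $\varepsilon$ is at least $m$ divided by a polylogarithmic factor.

## 6. Comparison of the Two Decompositions

We can now answer the question raised in the introduction.

**Theorem 6.1.** *Let $m\ge2$ and $0<\varepsilon\le1/9$. Consider the instances of (1.1) with $l\le(m/\varepsilon)^6$ and $\Delta\le(m/\varepsilon)^6$. Let $R^*$ be the least number of rounds in which a decomposition method finds an $(\varepsilon,\varepsilon)$-solution of each of them with probability at least $1/3$. Let $R^*_\ge$ be the corresponding number for the instances with $J_\le=\emptyset$. Then, for absolute constants $c,C>0$,*

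$$\frac{c\,m}{\varepsilon\log(m/\varepsilon)}-1\le R^*\le\frac{Cm}\varepsilon\log^3\frac m\varepsilon,\qquad\frac{c}{\varepsilon\log(m/\varepsilon)}-1\le R^*_\ge\le\frac C\varepsilon\log^2\frac m\varepsilon.$$

*The upper bound on $R^*$ is attained by a deterministic method that solves only one subproblem per round.*

*Proof.* On these instances, with $\eta=\varepsilon$, we have $\Lambda=O(\log(m/\varepsilon))$. The upper bounds follow from Theorem 4.3 and Remark 3.2. The families $\mathcal F_a$ and $\mathcal F_b$ have $\Delta=0$ and $l\le2n\le120m^3/\varepsilon^4\le(m/\varepsilon)^6$. So Theorem 5.4 gives the lower bounds. ■

In the worst case for (1.2), every fully Jacobian method therefore solves about $m^2/\varepsilon$ subproblems, while the Gauss–Seidel method solves about $m/\varepsilon$. The lower bound counts sequential stages, so it also covers hybrid schemes that update groups of blocks in turn.

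The obstruction does not depend on measuring infeasibility in the maximum norm. It also applies to market mechanisms that must return an exactly feasible allocation.

**Corollary 6.2.** *Let $m\ge2$ and $0<\varepsilon\le1/20$. There is $n\le60m^3/\varepsilon^4$ for which the following holds. Suppose that $m$ agents have nonnegative, nondecreasing, concave utilities on $\Re^n_+$. Suppose that, for all such utilities, an $R$-round $B$-bit protocol finds with probability at least $1/3$ bundles $x_i\ge0$ with $\sum_ix_i\le\mathbf 1$ whose total utility is at least $1-\varepsilon$ times the optimum. Then $R+1\ge c\,m/(\varepsilon\log(nB))$ for an absolute constant $c>0$.*

*Proof.* Use the vectors $y_{i,w}$ of case (a), and define

$$\psi_i(x_i):=\max\Big\{\sum_w\alpha_{i,w}\ \Big|\ \alpha_{i,w}\ge0,\ \ \sum_w\alpha_{i,w}\le1,\ \ \sum_w\alpha_{i,w}y_{i,w}\le x_i\Big\}.$$

Give agent $i<m$ the utility $\psi_i$, and give agent $m$ the utility $q\psi_m$. These functions are nonnegative, nondecreasing and concave. The optimal total utility is $2q$, attained at $x_i=y_{i,\pi}$.

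An allocation of value at least $(1-\varepsilon)2q$ satisfies $\psi_m(x_m)\ge1-2\varepsilon$ and $\sum_{i<m}\psi_i(x_i)\ge(1-2\varepsilon)q$. Let each agent select maximizing weights. Under (5.6), averaging $\sum_ix_i\le\mathbf 1$ over $C_s$ gives

$$\sum_{i<m}\alpha_i(c_s)\le1-(1-2\varepsilon)(1-\varepsilon)\le3\varepsilon.$$

Hence $\sum_{i<m}\alpha_{i,\pi}\ge(1-2\varepsilon)q-q/3>q/2$. So $\pi$ is the leaf of largest weight for some agent. The argument of Theorem 5.3 now applies unchanged. ■

## 7. Conclusions

We have determined, up to logarithmic factors, how many rounds of block subproblems are needed for the model (1.1) with nonnegative coupling, when each constraint must hold with relative error $\varepsilon$. With demand constraints only, a fully Jacobian method takes about $1/\varepsilon$ rounds. With capacity constraints or equations, about $m/\varepsilon$ rounds are necessary, and a Gauss–Seidel method attains this on a single processor. In this accuracy measure, the slowdown of Jacobian schemes with growing $m$ cannot be removed by replacing the quadratic or LQP term with another regularizer.

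The hard costs have exponentially long descriptions, and their dimension is polynomial in $m/\varepsilon$. Our results leave open the exact dependence on the block dimension when it is small, the exact logarithmic factors, and the round complexity for structured blocks such as network flows.
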